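\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\med}{med}

\title[A Fourth-Root Concentration Law for Randomized Projections]
{A Fourth-Root Concentration Law for Randomized Projections onto Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The randomized Kaczmarz method for linear inequalities, and more generally the method of random projections onto convex sets, is well understood in expectation. Much less is known about how its error varies from run to run. The updates are nonlinear and not strictly contractive, and the available variance bounds allow fluctuations as large as the error itself.

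We determine the worst-case size of these fluctuations up to logarithmic factors. For any finite family of closed convex sets sampled i.i.d., every $1$-Lipschitz function of the first $T$ epochs of the trajectory fluctuates by at most $\rho_0T^{1/4}$, up to a power of $\log T$, where $\rho_0$ is the initial residual. The constants are absolute, and the sets need not intersect. When they do, and the initial error is $L$ times the initial residual, the known bound on the variance of the squared error improves by a factor $L$, up to a power of $\log L$. Large systems of linear inequalities show that this is optimal, and that the iterate itself can remain far from its mean. The main tool is a fourth-power analogue of the Efron--Stein inequality for stochastic gradient descent on nonnegative smooth convex losses.
\end{abstract}

\maketitle

\section{Introduction}

Let $S_1,\dots,S_m\subset\R^n$ be nonempty closed convex sets with Euclidean projections $P_1,\dots,P_m$. The method of random projections looks for a point of $S=\bigcap_iS_i$ by starting at a fixed $\x_0$ and iterating
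\begin{equation}\label{eq:method}
\x_t=P_{i_t}\x_{t-1},\qquad i_1,i_2,\dots\ \text{i.i.d.\ with }\PP(i_t=i)=p_i>0 .
\end{equation}
For hyperplanes this is the randomized Kaczmarz (RK) method~\cite{SV}, and for half-spaces it is RK for linear inequalities~\cite{LL}. Suppose that $S\neq\emptyset$ and that, for some $r\in[0,1]$,
\begin{equation}\label{eq:reg}
\sum_ip_i\,d(\x,S_i)^2\ge(1-r)\,d(\x,S)^2\qquad\text{for all }\x .
\end{equation}
Then $\E\, d(\x_k,S)^2\le r^kR^2$, where $R=d(\x_0,S)$. For a system $\mathbf A\x\le\mathbf b$ with rows sampled according to their squared norms, one may take $r=1-(H\|\mathbf A\|_F)^{-2}$, where $H$ is the Hoffman constant~\cite{Hoffman,LL}.

Anderson, Collins, Haddock, Lok and Rebrova~\cite{ACHLR} ask how well such an expectation describes a single run. They treat linear methods by tensor lifting. That tool is unavailable for nonlinear methods, for which they prove
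\begin{equation}\label{eq:source}
\Var\big(d(\x_k,S)^2\big)\le r^kR^4 .
\end{equation}
The standard deviation allowed by~\eqref{eq:source} is never smaller than the bound on the mean. It therefore remained open whether the error of a nonlinear projection method concentrates on any finer scale. We show that it does when the initial residual is small compared with the initial error, and we find the scale.

Call $\tau=\lceil1/\min_ip_i\rceil$ iterations an \emph{epoch}, and define
\begin{equation}\label{eq:params}
\rho(\x)^2=\tau\sum_ip_i\,d(\x,S_i)^2,\qquad \rho_0=\rho(\x_0),\qquad L=\frac R{\rho_0}.
\end{equation}
We assume $\rho_0>0$, and set $R=L=\infty$ if $S$ is empty. For uniformly sampled linear inequalities with unit rows, $\tau=m$ and $\rho(\x)=\|(\mathbf A\x-\mathbf b)^+\|$ is the usual residual. In that case the supremum of $L$ over starting points is the Hoffman constant.

A \emph{Lipschitz statistic} is a real random variable $F=F(\x_0,\dots,\x_k)$ given by a function with
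\[
|F(\x_0,\dots,\x_k)-F(\y_0,\dots,\y_k)|\le\max_t\|\x_t-\y_t\| .
\]
Examples are the error $d(\x_k,S)$, a coordinate of $\x_k$, and the error of an average of iterates.

\subsection{Simple Efron--Stein bound}
Write $\Delta_t=\x_t-\x_{t-1}$. Projections are nonexpansive, so resampling $i_t$ moves no later iterate by more than it moves $\x_t$. The Efron--Stein inequality~\cite{BLM} therefore gives, for every Lipschitz statistic,
\begin{equation}\label{eq:ES}
\Var F\le\E\sum_{t=1}^k\|\Delta_t\|^2\le4\rho_0^2\min\{k/\tau,\,L^2\}.
\end{equation}
The second inequality is verified at the start of Section~\ref{sec:proj}. This is the variance of a random walk. Once $k/\tau\ge L^2$, the right side is $4R^2$ and says nothing about the error.

\subsection{Contributions}
Our main result replaces the minimum in~\eqref{eq:ES} by its square root. Throughout, $C$ and $c$ are positive absolute constants. In particular, they do not depend on $n$, $m$, the sets or the sampling probabilities.

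\begin{theorem}\label{thm:main}
Consider~\eqref{eq:method} for any nonempty closed convex sets. Let $k\ge1$ and $T=\lceil\min\{k/\tau,L^2\}\rceil$. Every Lipschitz statistic satisfies
\[
\Var F\le C\rho_0^2\sqrt T\,\log^C(3T),
\]
and for every $\epsilon\in(0,1)$,
\[
\PP\Big(|F-\E F|>C\rho_0\,T^{1/4}\log^C(3T/\epsilon)\Big)\le\epsilon .
\]
\end{theorem}

For feasible problems this gives an improvement of~\eqref{eq:source}, a two-sided confidence band for the entire error curve, and a bound in which $L$ does not appear.

\begin{corollary}\label{cor:feasible}
Suppose that $S\neq\emptyset$.
\begin{itemize}
\item[(a)] If~\eqref{eq:reg} holds (as it always does with $r=1$), then for all $k$,
\[
\Var\big(d(\x_k,S)^2\big)\le\frac{C\log^C(3+L)}{L}\;r^kR^4 .
\]
\item[(b)] For $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\[
\sup_{t\ge0}\big|d(\x_t,S)-\E\, d(\x_t,S)\big|\le\frac{CR}{\sqrt L}\,\log^C\frac{3+L}\epsilon .
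\]
\item[(c)] For every integer $N\ge1$ and every Lipschitz statistic of a run of length $k\ge N\tau$,
\[
\E\Var(F\mid i_1,\dots,i_{N\tau})\le CR^2N^{-1/2}\log^C(3N).
\]
\end{itemize}
\end{corollary}

Parts (a) and (b) are informative when $L$ is large, as it is at the hardest starting points of an ill-conditioned system. Part (c) is informative for every starting point. It says that the first $N$ epochs determine any Lipschitz statistic of the run, however long, to within about $RN^{-1/4}$.

The powers of $T$ and $L$ are optimal, even for the error of RK for linear inequalities.

\begin{theorem}\label{thm:lower}
There is a sequence of feasible systems of linear inequalities with unit rows, together with starting points and times $k$, for which $L\to\infty$ and RK with uniform sampling satisfies
\[
\Var\big(d(\x_k,S)^2\big)\ge\frac{cR^4}{L\log^7L}
\qquad\text{and}\qquad
\E\|\x_k-\E\x_k\|^2\ge\frac{cR^2}{\log^8L}.
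\]
\end{theorem}

Since $d(\x_k,S)\le R$, the first inequality gives $\Var d(\x_k,S)\ge c\rho_0^2L/\log^7L$. This matches Theorem~\ref{thm:main} up to logarithms. The second inequality shows that Theorem~\ref{thm:main} cannot be proved by comparison with a deterministic trajectory. Two independent runs can end up at distance $R/\log^{O(1)}L$, although any fixed Lipschitz statistic takes nearly the same value on both.

These three results are proved in Section~\ref{sec:proj}. The upper bounds rest on the following theorem about stochastic gradient descent (SGD), proved in Section~\ref{sec:grad}. The step size is absorbed into the functions.

\begin{theorem}\label{thm:general}
Let $f_1,\dots,f_m:\R^n\to[0,\infty)$ be convex with $1$-Lipschitz gradients. Let $\x_t=\x_{t-1}-\nabla f_{i_t}(\x_{t-1})$, with indices as in~\eqref{eq:method}, and let $F$ be a Lipschitz statistic.
\begin{itemize}
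\item[(a)] We have $\Var F\le C\big(\E\sum_{t=1}^kf_{i_t}(\x_{t-1})^2\big)^{1/2}$.
\item[(b)] Let $V,b>0$, and suppose that the event
\[
\cE(V,b)=\Big\{\sum_{t<k}\sum_ip_if_i(\x_t)^2\le V,\quad\max_{t<k}\max_if_i(\x_t)\le b\Big\}
\]
has probability at least $3/4$. Then for all $\lambda>0$,
\[
\PP\Big(\cE(V,b)\cap\big\{|F-\med F|>4(V\lambda)^{1/4}+2(b\lambda)^{1/2}\big\}\Big)\le8e^{-\lambda}.
\]
\end{itemize}
\end{theorem}

Projections correspond to $f_i=\frac12d(\cdot,S_i)^2$, whose gradient is $\x-P_i\x$. Part (a) then reads
\[
\Var F\le C\Big(\E\sum_{t=1}^k\|\Delta_t\|^4\Big)^{1/2}.
\]
Thus the $\ell^2$ norm of the step lengths in~\eqref{eq:ES} can be replaced by their $\ell^4$ norm. A variant for projected SGD with smooth exp-concave losses is given in Theorem~\ref{thm:exp}.

\subsection{Related work}
Recent papers obtain optimal last-iterate residual rates for RK on equations~\cite{DD}, and near-optimal rates for SGD in the smooth interpolation regime, with applications to random projections~\cite{SK}. These bound the size of the residual, rather than the deviation of the error from its mean. Our Lemma~\ref{lem:windows} is an estimate of this kind, and we claim no novelty for it. Lemma~\ref{lem:power} adapts the idea of Shamir and Zhang~\cite{SZ} of comparing a run with its own earlier iterates. Concentration of SGD around a deterministic curve is known for random least squares problems in high dimension~\cite{PLPP}. Ahn et al.~\cite{Ahn} study the distance between the outputs of two runs of a convex optimization method. In our setting, Theorem~\ref{thm:lower} separates that distance from the fluctuations of scalar statistics. A variance of smaller order than the Efron--Stein bound is often called superconcentration~\cite{Chatterjee}.

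Two lines of work supply the ideas behind our proofs.

\smallskip
\emph{1. Transportation inequalities.} We use Marton's sequential coupling~\cite{Marton86}. Weighted versions go back to~\cite{Marton96} and are related to Talagrand's convex distance inequality. For Markov chains and SGD, this method gives Lipschitz concentration uniformly in time under strict contractivity or strong convexity~\cite{DGW,MG,GNS}. Projections onto half-spaces need not be strictly contractive even on average, since they fix every pair of feasible points.

\smallskip
\emph{2. Algorithmic stability.} Hardt, Recht and Singer~\cite{HRS} use nonexpansiveness to bound the effect of changing one sample. Lei and Ying~\cite{LY} refine this with the inequality $\|\nabla f\|^2\le2f$. By the triangle inequality, the effects of several changes add in norm. Our starting point is that, by convexity, they add in \emph{squared} norm when each is measured by loss values; see~\eqref{eq:mismatch}. Concentration in Hamming distance occurs on a square-root scale, and so the trajectory fluctuates on a fourth-root scale.

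\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean, $d(\x,S)$ is the distance from $\x$ to $S$, and $[m]=\{1,\dots,m\}$. We write $\med F$ for any median of $F$. Events concerning the first $k$ steps are identified with subsets of $[m]^k$. Sums and maxima over $t<k$ start at $t=0$. The values of $C$ and $c$ may change from line to line.

\section{Gradient Methods}\label{sec:grad}

In this section we condition two runs on different events and couple them so that their indices rarely differ. If neither event is very unlikely, the two trajectories are then close.

\subsection{Coupling two conditioned runs}
Let $\cA,\cB\subset[m]^k$ be nonempty and put
\[
\Lambda=\log\frac1{\PP(\cA)\PP(\cB)}.
\]
We generate $(i_t)\sim\PP(\cdot\mid\cA)$ and $(j_t)\sim\PP(\cdot\mid\cB)$ one step at a time. Let $q_t$ be the conditional law of $i_t$ given $i_1,\dots,i_{t-1}$, and define $q_t'$ likewise for $j_t$. Given the joint past, draw $(i_t,j_t)$ from a maximal coupling of $q_t$ and $q_t'$. Then $i_t=j_t=i$ has conditional probability $\mu_t(i)=\min\{q_t(i),q_t'(i)\}$. Set
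\[
h_t^2=\sum_i\big(\sqrt{q_t(i)}-\sqrt{p_i}\big)^2+\sum_i\big(\sqrt{q'_t(i)}-\sqrt{p_i}\big)^2,\qquad
e_t(i)=|q_t(i)-p_i|+|q_t'(i)-p_i| .
\]

\begin{lemma}\label{lem:coupling}
We have $\E\sum_th_t^2\le\Lambda$. Suppose that $g_t:[m]\to[0,b]$ is determined by the joint past before step $t$, and that $\sum_t\sum_ip_ig_t(i)^2\le V$ almost surely. Then
\[
\E\sum_{t:\,i_t\ne j_t}\big(g_t(i_t)+g_t(j_t)\big)\le\E\sum_t\sum_ie_t(i)g_t(i)\le3\sqrt{V\Lambda}+b\Lambda .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\sum_i(\sqrt{q(i)}-\sqrt{p_i})^2\le\mathrm{KL}(q\|p)$ and the chain rule $\E\sum_t\mathrm{KL}(q_t\|p)=\log(1/\PP(\cA))$, together with its analogue for $\cB$. Given the past, step $t$ contributes $\sum_i|q_t(i)-q_t'(i)|g_t(i)$ on average to the left side, and $|q_t-q_t'|\le e_t$. Finally, the inequality $|q-p|\le2\sqrt p\,|\sqrt q-\sqrt p|+(\sqrt q-\sqrt p)^2$ and Cauchy--Schwarz give
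\[
\sum_ie_t(i)g_t(i)\le2\sqrt2\,h_t\Big(\sum_ip_ig_t(i)^2\Big)^{1/2}+bh_t^2 .
\]
Sum over $t$, take expectations and apply Cauchy--Schwarz again.
\end{proof}

Now let the $f_i$ be as in Theorem~\ref{thm:general}. We use two standard facts~\cite{Nesterov}:
\[
\|\nabla f_i(\x)\|^2\le2f_i(\x),\qquad
\langle\nabla f_i(\x)-\nabla f_i(\y),\x-\y\rangle\ge\|\nabla f_i(\x)-\nabla f_i(\y)\|^2 .
\]
Let $\x^+=\x-\nabla f_i(\x)$ and $\y^+=\y-\nabla f_j(\y)$. If $i=j$, the second fact gives
\begin{equation}\label{eq:match}
\|\x^+-\y^+\|^2-\|\x-\y\|^2\le-\|\nabla f_i(\x)-\nabla f_i(\y)\|^2 .
\end{equation}
For arbitrary $i$ and $j$, convexity and the first fact give
\begin{align}
\|\x^+-\y^+\|^2-\|\x-\y\|^2
&=2\langle\nabla f_i(\x),\y-\x\rangle+2\langle\nabla f_j(\y),\x-\y\rangle+\|\nabla f_i(\x)-\nabla f_j(\y)\|^2\notag\\
&\le2\big(f_i(\y)-f_i(\x)\big)+2\big(f_j(\x)-f_j(\y)\big)+4f_i(\x)+4f_j(\y)\notag\\
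&=2\big(f_i(\x)+f_i(\y)+f_j(\x)+f_j(\y)\big).\label{eq:mismatch}
\end{align}
Let $\x_t$ and $\y_t$ be the runs from $\x_0$ driven by the coupled sequences $(i_t)$ and $(j_t)$, and let $Y=\max_{t\le k}\|\x_t-\y_t\|$.

\begin{proposition}\label{prop:twosets}
If $\cA,\cB\subset\cE(V,b)$ and $\Gamma=6\sqrt{V\Lambda}+2b\Lambda$, then
\[
\E Y^2\le2\Gamma\qquad\text{and}\qquad
\E\sum_{t<k}\sum_ip_i\|\nabla f_i(\x_t)-\nabla f_i(\y_t)\|^2\le6\Gamma .
\]
\end{proposition}

\begin{proof}
Put $g_t(i)=f_i(\x_{t-1})+f_i(\y_{t-1})$ and $u_t(i)=\|\nabla f_i(\x_{t-1})-\nabla f_i(\y_{t-1})\|^2$. Lemma~\ref{lem:coupling} applies to $g_t$ with parameters $4V$ and $2b$, and its bound is $\Gamma$. Summing~\eqref{eq:match} and~\eqref{eq:mismatch} shows that both $Y^2$ and $\sum_{t:\,i_t=j_t}u_t(i_t)$ are at most $2\sum_{t:\,i_t\ne j_t}(g_t(i_t)+g_t(j_t))$. Hence $\E Y^2\le2\Gamma$ and $\E\sum_t\sum_i\mu_t(i)u_t(i)\le2\Gamma$. Since $p_i\le\mu_t(i)+e_t(i)$ and $u_t\le4g_t$, we obtain $\E\sum_t\sum_ip_iu_t(i)\le2\Gamma+4\Gamma$.
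\end{proof}

\subsection{Variance and tail bounds}

\begin{proof}[Proof of Theorem~\ref{thm:general}, Part (b)]
Write $\cE=\cE(V,b)$ and $u=4(V\lambda)^{1/4}+2(b\lambda)^{1/2}$. Take
\begin{equation}\label{eq:AB}
\cA=\cE\cap\{F\le\med F\},\qquad\cB=\cE\cap\{F>\med F+u\}.
\end{equation}
Then $\PP(\cA)\ge1/4$. If $\cB$ is nonempty, the coupled runs satisfy $Y>u$ almost surely. Proposition~\ref{prop:twosets} gives $u^2\le12\sqrt{V\Lambda}+4b\Lambda$, which forces $\Lambda\ge\lambda$. Therefore $\PP(\cB)\le4e^{-\lambda}$. The same argument applies to $-F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}, Part (a)]
Let $s^2=\E\sum_tf_{i_t}(\x_{t-1})^2$. We may assume $s>0$, since otherwise the iterate never moves. For $b\ge3s$, define $\cA$ and $\cB$ by~\eqref{eq:AB}, now with any $u>0$ and with
\[
\cE=\Big\{\sum_{t<k}\sum_ip_if_i(\x_t)^2\le b^2,\quad\max_{1\le t\le k}f_{i_t}(\x_{t-1})\le b\Big\}.
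\]
By Markov's inequality, $\PP(\cE^c)\le2s^2/b^2\le1/4$. All steps of the two coupled runs have length at most $\sqrt{2b}$, so one step increases $\|\x_t-\y_t\|^2$ by at most $6\sqrt b\,Y$. Let $\bar g_t=\min\{g_t,b\}$, with $g_t$ as in the proof of Proposition~\ref{prop:twosets}. If $Y\ge\sqrt b$, this bound and~\eqref{eq:mismatch} show that a step with $i_t\ne j_t$ increases the squared distance by at most $6Yb^{-1/2}(\bar g_t(i_t)+\bar g_t(j_t))$. Summing and dividing by $Y$, we get in all cases
\[
Y\le\sqrt b+\frac6{\sqrt b}\sum_{t:\,i_t\ne j_t}\big(\bar g_t(i_t)+\bar g_t(j_t)\big).
\]
Lemma~\ref{lem:coupling} yields $u\le\E Y\le\sqrt b\,(1+36\sqrt\Lambda+6\Lambda)\le24\sqrt b\,(1+\Lambda)$. Treating $-F$ in the same way,
\[
\PP(|F-\med F|>u)\le2s^2/b^2+22\,e^{-u/(24\sqrt b)} .
\]
For $y\ge3$, choose $u=y\sqrt s$ and $b=y^{3/2}s$. The right side becomes $2y^{-3}+22\exp(-y^{1/4}/24)$, which is integrable against $y\,dy$ on $[3,\infty)$. Hence $\Var F\le\E(F-\med F)^2\le Cs$.
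\end{proof}

\subsubsection{Stochastic gradient descent with exp-concave losses}
For exp-concave losses, such as the squared and logistic losses on a bounded domain, the same coupling gives a bound that does not require the loss values to be small.

\begin{theorem}\label{thm:exp}
Let $\ell_1,\dots,\ell_m$ be convex on $\R^n$ with $\beta$-Lipschitz gradients. Suppose that on a closed convex set $\mathcal K\ni\x_0$ we have $\|\nabla\ell_i\|\le G$ and $e^{-\alpha\ell_i}$ is concave, where $\alpha>0$. Let $0<\gamma\le1/\beta$ and $\x_t=P_{\mathcal K}(\x_{t-1}-\gamma\nabla\ell_{i_t}(\x_{t-1}))$, with indices as in~\eqref{eq:method}. Then for every Lipschitz statistic and every $\lambda>0$,
\[
\PP\Big(|F-\med F|>3\sqrt{\gamma\lambda/\alpha}+3\gamma G(k\lambda)^{1/4}\Big)\le4e^{-\lambda}.
\]
\end{theorem}

For fixed $\alpha,\beta,G$ and step size $\gamma=k^{-1/2}$, the fluctuations are $O(k^{-1/4})$ in every dimension, without strong convexity. The Efron--Stein bound is $O(1)$.

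\begin{proof}
For $\x,\y\in\mathcal K$, put $a_i=\langle\nabla\ell_i(\x),\y-\x\rangle$ and $a_i'=\langle\nabla\ell_i(\y),\x-\y\rangle$. Concavity gives $\alpha a_i\le1-\zeta$ and $\alpha a_i'\le1-1/\zeta$, where $\zeta=e^{\alpha(\ell_i(\x)-\ell_i(\y))}$. Thus
\[
\alpha(wa_i+w'a_i')\le(\sqrt w-\sqrt{w'})^2\qquad\text{for all }w,w'\ge0 .
\]
A step with equal indices $i$ changes the squared distance between the runs by at most $\gamma(a_i+a_i')$, because $\|\nabla\ell_i(\x)-\nabla\ell_i(\y)\|^2\le-\beta(a_i+a_i')$. A step with indices $i\ne j$ changes it by at most $2\gamma(a_i+a_j')+4\gamma^2G^2$. In the coupling, the indices differ with conditional probability at most $\sqrt2h_t$. The conditional mean of the change at step $t$ is therefore at most
\[
\gamma\sum_i\Big[\big(2q_t(i)-\mu_t(i)\big)a_i+\big(2q_t'(i)-\mu_t(i)\big)a_i'\Big]+6\gamma^2G^2h_t
\le\frac{8\gamma}\alpha h_t^2+6\gamma^2G^2h_t .
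\]
Here we used $\sqrt{2q-q'}-\sqrt{q'}\le2(\sqrt q-\sqrt{q'})$ for $q\ge q'$.

Let $u$ be the threshold in the theorem, and take $\cA=\{F\le\med F\}$ and $\cB=\{F>\med F+u\}$. The distance between the coupled runs exceeds $u$ by time $k$. Optional stopping at the first such time gives $u^2\le8\gamma\Lambda/\alpha+6\gamma^2G^2\sqrt{k\Lambda}$. Hence $\Lambda\ge\lambda$ and $\PP(\cB)\le2e^{-\lambda}$. The lower tail is symmetric.
\end{proof}

\section{Projection Methods}\label{sec:proj}

We return to~\eqref{eq:method} and take $f_i=\frac12d(\cdot,S_i)^2$. To apply Theorem~\ref{thm:general}, we must bound the fourth powers of the distances $d(\x_t,S_i)$ along the run in terms of $\rho_0$ alone. This takes some work, because the residual is not monotone and the usual energy estimates control only squares.

Write $\rho_t=\rho(\x_t)$ and $\delta_t=\max_id(\x_t,S_i)$. Then
\[
\|\Delta_{t+1}\|\le\delta_t\le\rho_t,\qquad\E\big[\|\Delta_{t+1}\|^2\mid i_1,\dots,i_t\big]=\rho_t^2/\tau .
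\]
Since $\langle\x-P_i\x,P_i\x-P_i\z\rangle\ge0$, expanding $\|\x-\z\|^2$ gives
\begin{equation}\label{eq:basic}
\|P_i\x-\z\|^2\le\|\x-\z\|^2-d(\x,S_i)^2+2d(\x,S_i)\,d(\z,S_i)\qquad\text{for all }\x,\z .
\end{equation}
If $S\ne\emptyset$, taking $\z\in S$ shows that $d(\x_t,S)$ is nonincreasing, that $\delta_t\le R$, and that $\sum_t\|\Delta_t\|^2\le R^2$. In general, take $\z=\x_0$ and use $-a^2+2ab\le\min\{b^2,\,2b^2-a^2/2\}$. With $B_k=\sum_{t=1}^kd(\x_0,S_{i_t})^2$, this yields
\begin{equation}\label{eq:energy}
\max_{t\le k}\|\x_t-\x_0\|^2\le B_k,\qquad\sum_{t=1}^k\|\Delta_t\|^2\le4B_k,\qquad\E B_k=k\rho_0^2/\tau .
\end{equation}
The terms of $B_k$ are independent and lie in $[0,\rho_0^2]$. By Chernoff's bound, $B_k\le(2k/\tau+\lambda)\rho_0^2$ with probability at least $1-e^{-\lambda}$. On that event,
\begin{equation}\label{eq:crude}
\sum_{t=1}^k\|\Delta_t\|^2\le4(2k/\tau+\lambda)\rho_0^2,\qquad
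\max_{t\le k}\delta_t^2\le\big(1+\sqrt{2k/\tau+\lambda}\big)^2\rho_0^2 .
\end{equation}
For $\lambda=k/\tau\ge1$, the right sides are at most $12\rho_0^2k/\tau$ and $8\rho_0^2k/\tau$.

We also need a bound in the other direction. If $X_t\in[0,b]$ are adapted with conditional means $\bar X_t$, then $\exp\big(b^{-1}\sum_t(\bar X_t/2-X_t)\big)$ is a supermartingale, because $e^{-x}\le1-x/2$ on $[0,1]$. Hence
\begin{equation}\label{eq:chernoff}
\PP\Big(\sum_t\bar X_t>2\sum_tX_t+2b\lambda\Big)\le e^{-\lambda}.
\end{equation}
The choice $X_t=\|\Delta_t\|^2\mathbf 1\{\delta_{t-1}^2\le b\}$ shows that, with probability at least $1-e^{-\lambda}$,
\begin{equation}\label{eq:predictable}
\max_{t<k}\delta_t^2\le b\quad\Longrightarrow\quad\frac1\tau\sum_{t<k}\rho_t^2\le2\sum_{t=1}^k\|\Delta_t\|^2+2b\lambda .
\end{equation}

\subsection{Bounds on the residual along a run}
The estimates of this subsection hold for every starting point. By the strong Markov property, they may also be applied from a stopping time $\sigma$, with $\rho_\sigma$ in place of $\rho_0$. (If $\rho_\sigma=0$, the run is constant from then on.) The first lemma improves the bound on $\delta_t$ in~\eqref{eq:crude} by a small power.

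\begin{lemma}\label{lem:power}
There is an absolute constant $\kappa\in(0,1/4)$ such that, for all integers $T\ge C$,
\[
\PP\Big(\max_{t\le T\tau}\delta_t^2>T^{1-\kappa}\rho_0^2\Big)\le e^{-T^\kappa}.
\]
\end{lemma}

\begin{proof}
Let $\theta=e^{-60}/2$, and let $u\ge\tau/\theta$ be an integer. We claim that with probability at least $1-2e^{-\theta u/\tau}$,
\begin{equation}\label{eq:halving}
(u-s)\rho_s^2\le\tfrac12u\rho_0^2\qquad\text{for some integer }0\le s\le(1-\theta)u .
\end{equation}
For $s$ in this range, put $w_s=u/(2(u-s))$. Then $w_s\le1/(2\theta)$ and $\sum_sw_s\ge\frac u2\log\frac1{2\theta}=30u$. Let $X_{s+1}=w_s\|\Delta_{s+1}\|^2/\rho_s^2$, or $X_{s+1}=w_s/\tau$ if $\rho_s=0$. This variable lies in $[0,1/(2\theta)]$ and has conditional mean $w_s/\tau$. By~\eqref{eq:chernoff} with $\lambda=\theta u/\tau$, we have $\sum_sX_{s+1}\ge14u/\tau$ except with probability $e^{-\theta u/\tau}$. If~\eqref{eq:halving} fails, then $\rho_s^2>w_s\rho_0^2$ for all these $s$, and so $\sum_{t\le u}\|\Delta_t\|^2\ge14\rho_0^2u/\tau$. By~\eqref{eq:crude}, the latter has probability at most $e^{-u/\tau}$. This proves the claim.

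Fix a multiple $k$ of $\tau$ with $\sqrt T\le k/\tau\le T$, and let $J=\lfloor\log T/(4\log(1/\theta))\rfloor$. Apply the claim $J$ times in succession. Each time, let $u$ be the time remaining until $k$, and restart at the first $s$ satisfying~\eqref{eq:halving}. The remaining time always stays at least $\theta^Jk\ge T^{1/4}\tau$. We reach a stopping time $\sigma\le k-T^{1/4}\tau$ with $(k-\sigma)\rho_\sigma^2\le2^{-J}k\rho_0^2$. Applying~\eqref{eq:crude} from time $\sigma$ gives
\[
\delta_t^2\le8\cdot2^{-J}T\rho_0^2\qquad\text{for }k-\tau\le t\le k .
\]
The total failure probability is at most $(2J+1)\exp(-\theta T^{1/4})$. On the first $\lceil\sqrt T\rceil$ epochs, \eqref{eq:crude} gives $\delta_t^2\le8\lceil\sqrt T\rceil\rho_0^2$ directly, except with probability $e^{-\sqrt T}$. Since $2^{-J}\le2T^{-c}$, a union bound over $k$ proves the lemma for small enough $\kappa$.
\end{proof}

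Given an integer $U\ge1$, divide time into windows $W_j=\{jU\tau,\dots,(j+1)U\tau-1\}$, $j\ge0$. Define $K_j\ge0$ by
\[
K_j^2\rho_0^2=\frac1{U\tau}\sum_{t\in W_j}\E\rho_t^2 .
\]

\begin{lemma}\label{lem:windows}
For all $U,J\ge1$, we have $\sum_{j<J}K_j^4\le CJ$.
\end{lemma}

\begin{proof}
Let $a_t=(\E\|\Delta_t\|^2)^{1/2}$. For $h\ge1$, the run $\y_0=\x_0$, $\y_t=P_{i_{t+h}}\y_{t-1}$ has the same law as $(\x_t)$. By~\eqref{eq:match},
\[
\sum_{t\ge1}\|\Delta_{t+h}-(\y_t-\y_{t-1})\|^2\le\|\x_h-\x_0\|^2 .
\]
Take expectations, and use~\eqref{eq:energy} and the triangle inequality in $L^2$. This gives $\sum_t(a_{t+h}-a_t)^2\le h\rho_0^2/\tau$. The Euclidean norm of $(a_{t+1})_{t\in W_j}$ is $K_j\rho_0\sqrt U$. Choosing $h=lU\tau$, and using~\eqref{eq:energy} once more, we find for all $l\ge1$ that
\begin{equation}\label{eq:K}
\sum_{j\ge0}(K_{j+l}-K_j)^2\le l,\qquad\sum_{j<l}K_j^2\le4l .
\end{equation}
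Let $K^{(l)}_j=l^{-1}\sum_{i<l}K_{j+i}$, so that
\[
K^{(2l)}_j-K^{(l)}_j=\frac1{2l}\sum_{i<l}(K_{j+i+l}-K_{j+i}).
\]
By~\eqref{eq:K}, this sequence in $j$ has supremum norm at most $1/2$ and $\ell^2$ norm at most $\sqrt l/2$. Its $\ell^4$ norm is therefore at most $l^{1/4}/2$. Let $l_*$ be the power of two in $[J,2J)$. Then~\eqref{eq:K} also gives $K_j^{(l_*)}\le\sqrt8$ for $j<J$. Telescoping over the powers of two $l<l_*$ shows that $(\sum_{j<J}K_j^4)^{1/4}\le CJ^{1/4}$.
\end{proof}

The next lemma passes from these expectations to a single run. It shows that each long window contains a good time at which to restart the analysis.

\begin{lemma}\label{lem:restart}
Let $T\ge C$ be an integer, $U=\lceil T^{1-\kappa/4}\rceil$ and $J=\lfloor T/U\rfloor$. With probability at least $1-\exp(-T^{\kappa/4})$, every window $W_j$ with $j<J$ contains a time $t$ with $\rho_t\le(2K_j+1)\rho_0$.
\end{lemma}

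\begin{proof}
Rescale so that $\rho_0=1$, and let $k=T\tau$. By Lemma~\ref{lem:power}, \eqref{eq:crude} with $\lambda=T$, and~\eqref{eq:predictable} with $\lambda=T^\kappa$, the event
\[
\cE=\Big\{\max_{t<k}\delta_t^2\le T^{1-\kappa},\quad\frac1\tau\sum_{t<k}\rho_t^2\le26T\Big\}
\]
has probability at least $1-3e^{-T^\kappa}\ge3/4$. It is contained in $\cE(V,b)$ for $V=7T^{2-\kappa}$ and $b=T^{1-\kappa}$. Fix $j<J$ and put
\[
\cA=\cE\cap\Big\{\sum_{t\in W_j}\rho_t^2\le4K_j^2U\tau\Big\},\qquad
\cB=\cE\cap\{\rho_t>2K_j+1\text{ for all }t\in W_j\}.
\]
Markov's inequality gives $\PP(\cA)\ge1/2$. For a run $(\x_t)$ in $\cA$ and a run $(\y_t)$ in $\cB$, two applications of the triangle inequality give
\[
U\le\frac1\tau\sum_{t\in W_j}\big(\rho(\x_t)-\rho(\y_t)\big)^2\le\sum_{t<k}\sum_ip_i\|\nabla f_i(\x_t)-\nabla f_i(\y_t)\|^2 .
\]
If $\cB$ is nonempty, Proposition~\ref{prop:twosets} therefore yields
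\[
T^{1-\kappa/4}\le36\sqrt{7T^{2-\kappa}\Lambda}+12T^{1-\kappa}\Lambda .
\]
Hence $\Lambda\ge cT^{\kappa/2}$ and $\PP(\cB)\le2\exp(-cT^{\kappa/2})$. A union bound over $j$ completes the proof.
\end{proof}

For a finite interval $I$ of times, define
\[
Q(I)=\max_{t\in I}\delta_t^4+\sum_{t\in I}\sum_ip_i\,d(\x_t,S_i)^4 .
\]
If several intervals cover $I$, then $Q(I)$ is at most the sum of their values of $Q$. Lemma~\ref{lem:restart} lets us reduce a horizon of $T$ epochs to about $T^{1-\kappa/4}$ epochs at the cost of a constant factor. After $O(\log\log T)$ reductions, the total cost is a power of $\log T$.

\begin{proposition}\label{prop:Q}
There is an absolute constant $C_0$ such that for all integers $T\ge1$ and all $\lambda\ge2$,
\[
\PP\Big(Q([0,T\tau))>(\lambda\log3T)^{C_0}\,T\rho_0^4\Big)\le2T^2e^{-\lambda}.
\]
\end{proposition}

\begin{proof}
Fix $\lambda$. We use induction on $T$, for all starting points at once. Choose an absolute $T_0$ such that, for $T>T_0$, Lemma~\ref{lem:restart} applies and its $U$ satisfies $8U\le T$ and $\log6U\le(1-\kappa/5)\log3T$.

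Suppose first that $T\le\max\{T_0,\lambda^{4/\kappa}\}$. By~\eqref{eq:crude} and~\eqref{eq:predictable}, with probability at least $1-2e^{-\lambda}$,
\[
\max_{t<T\tau}\delta_t^2\le C(T+\lambda)\rho_0^2,\qquad\frac1\tau\sum_{t<T\tau}\rho_t^2\le C\lambda(T+\lambda)\rho_0^2 .
\]
Then $Q([0,T\tau))\le C\lambda(T+\lambda)^2\rho_0^4\le\lambda^{C_0}\rho_0^4$ if $C_0$ is large enough.

For larger $T$, the event in Lemma~\ref{lem:restart} fails with probability at most $e^{-\lambda}$. For $j<J$, let $\sigma_j$ be the first time in $W_j$ with $\rho_t\le(2K_j+1)\rho_0$, or $\infty$ if there is none. Note that $\sigma_0=0$. When $\sigma_j$ is finite, the interval $[\sigma_j,\sigma_j+2U\tau)$ contains $W_{j+1}$. So, on the event of Lemma~\ref{lem:restart}, these $J$ intervals cover $[0,T\tau)$. Apply the induction hypothesis with horizon $2U$ from each finite $\sigma_j$. Outside an event of probability at most $(1+8JU^2)e^{-\lambda}\le2T^2e^{-\lambda}$, Lemma~\ref{lem:windows} gives
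\[
Q([0,T\tau))\le(\lambda\log6U)^{C_0}\,2U\rho_0^4\sum_{j<J}(2K_j+1)^4
\le C_1(1-\kappa/5)^{C_0}(\lambda\log3T)^{C_0}\,T\rho_0^4 .
\]
Here $C_1$ is absolute and does not depend on $C_0$. It suffices to take $C_0$ so large that $C_1(1-\kappa/5)^{C_0}\le1$.
\end{proof}

\subsection{High-probability bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that for every $\epsilon\in(0,1)$,
\begin{equation}\label{eq:Q0}
\PP\big(Q([0,k))>Q_0\big)\le\epsilon/4,\qquad\text{where }Q_0=C\rho_0^4\,T\log^C(3T/\epsilon).
\end{equation}
If $k\le T\tau$, this is Proposition~\ref{prop:Q} with $\lambda=\log(8T^2/\epsilon)$.

Otherwise $T\ge L^2$, so $S\neq\emptyset$ and $R^2\le T\rho_0^2$. Let $\lambda=\log(8/\epsilon)$. By~\eqref{eq:predictable} with $b=R^2$, we have $\tau^{-1}\sum_{t<k}\rho_t^2\le3\lambda T\rho_0^2$ with probability at least $1-e^{-\lambda}$. On this event, the stopping times
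\[
\sigma_j=\min\{t:\rho_t^2\le3\lambda2^{-j}\rho_0^2\}
\]
satisfy $\sigma_j<2^jT\tau$ for every $j\ge0$ with $2^jT\tau\le k$. Also $\sigma_0=0$. With $T_j=2^{j+1}T$, the corresponding intervals $[\sigma_j,\sigma_j+T_j\tau)$ therefore cover $[0,k)$. Apply Proposition~\ref{prop:Q} from each finite $\sigma_j$, with horizon $T_j$ and parameter $\lambda_j=\lambda+3\log3T_j$. The failure probabilities sum to at most $e^{-\lambda}$. Outside these events,
\[
Q([0,k))\le\sum_{j\ge0}(\lambda_j\log3T_j)^{C_0}\,2^{j+1}T\cdot9\lambda^24^{-j}\rho_0^4\le Q_0 .
\]
This proves~\eqref{eq:Q0}.

The event $Q([0,k))\le Q_0$ is contained in $\cE(Q_0,\sqrt{Q_0})$. Theorem~\ref{thm:general}(b) with $\lambda=\log(16/\epsilon)$ now gives
\[
\PP\Big(|F-\med F|>C\rho_0T^{1/4}\log^C(3T/\epsilon)\Big)\le\epsilon .
\]
Integrating over $\epsilon$ yields $\E(F-\med F)^2\le C\rho_0^2\sqrt T\log^C(3T)$. This bounds both $\Var F$ and $(\E F-\med F)^2$, and the theorem follows.
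\end{proof}

\subsubsection{Randomized Kaczmarz and other feasible problems}

\begin{proof}[Proof of Corollary~\ref{cor:feasible}]
Write $d_t=d(\x_t,S)$. If $L\ge1$, then $T\le2L^2$, so $\rho_0T^{1/4}\le2R/\sqrt L$ for every $k$.

(a) For $L\le2$, use $\Var(d_k^2)\le R^2\,\E d_k^2\le r^kR^4$. Now let $L>2$. Applying~\eqref{eq:reg} at $\x_0$ shows that $\eta:=\tau(1-r)\le L^{-2}<1/4$. For $\x\notin S$, put $s_i=d(\x,S_i)^2/d(\x,S)^2\in[0,1]$. Then
\[
\sum_ip_i\min\{s_i,\eta\}\ge1-r .
\]
Indeed, this is~\eqref{eq:reg} if all $s_i\le\eta$, and otherwise a single term is at least $\eta/\tau$. By~\eqref{eq:basic}, $d(P_i\x,S)^2\le(1-s_i)d(\x,S)^2$. Since $(1-s_i)^4\le1-2\min\{s_i,\eta\}$, we get
\[
\E d_k^8\le(2r-1)^kR^8\le r^{2k}R^8 .
\]
Let $d_k'$ be an independent copy of $d_k$. Theorem~\ref{thm:main} with $\epsilon=L^{-2}$ gives $\PP(|d_k-d_k'|>u)\le2L^{-2}$ for some $u\le CRL^{-1/2}\log^C(3+L)$. Splitting according to this event and using Cauchy--Schwarz,
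\[
\Var(d_k^2)=\tfrac12\E\big[(d_k-d_k')^2(d_k+d_k')^2\big]\le2u^2\,\E d_k^2+\frac{12}L(\E d_k^8)^{1/2}\le\Big(\frac{2u^2}{R^2}+\frac{12}L\Big)r^kR^4 .
\]

(b) The claim is trivial for $L<1$. For $L\ge1$, split $\{0,\dots,k\}$ into at most $L+1$ intervals on each of which $\E d_t$ varies by at most $R/L$. Apply Theorem~\ref{thm:main} at their endpoints, with failure probability $\epsilon/(2L+2)$ each. Since $d_t$ is nonincreasing, the bound extends to all $t\le k$ with an additional error $R/L$. Let $k\to\infty$.

(c) Apply Theorem~\ref{thm:main} from time $t$. When $d_t\le\rho_t$, use~\eqref{eq:ES} instead. Since $d_t\le R$, we obtain
\[
\Var(F\mid i_1,\dots,i_t)\le CR\rho_t\log^C(3+R/\rho_t)\le CR\big(\rho_t+R/\sqrt N\big)\log^C(3N),
\]
where the middle expression is read as $0$ if $\rho_t=0$. As $\sum_t\E\rho_t^2\le\tau R^2$, some $t<N\tau$ has $\E\rho_t\le R/\sqrt N$. Take expectations at this $t$. The expected conditional variance is nonincreasing in $t$, so the bound also holds at time $N\tau$.
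\end{proof}

\subsection{Lower bound on the variance}
The example for Theorem~\ref{thm:lower} has three kinds of rows. \emph{Register} rows make a few coordinates switch sign at random, which produces a random address. \emph{Trigger} rows record visited addresses, each in its own coordinate. \emph{Wall} rows convert an imbalance of order $\sqrt N$ among $N$ recorded addresses into a displacement of order $N^{1/4}$ in a single coordinate.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N$ be a large integer. All asymptotic notation refers to $N\to\infty$. Put
\[
D=\lceil3\log_2N\rceil,\qquad\alpha=D^{-2}N^{-1/2},\qquad\Omega=\{\pm1\}^D .
\]
Fix a coloring $\chi:\Omega\to\{\pm1\}$, to be chosen later. For $H\subset\Omega$, let
\[
\beta(H)=N^{1/4}\,\phi\Big(N^{-1/2}\sum_{\omega\in H}\chi(\omega)\Big),\qquad\phi(x)=\max\{-1,\min\{1,x\}\}.
\]
The unknown is $\y=(\mathbf u,\mathbf w,v,z)\in\R^D\times\R^\Omega\times\R\times\R$, and the run starts at $\mathbf 0$. The rows are
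\begin{align*}
&\text{register:}&&su_l+\alpha v\ge D^2&&(l\in[D],\ s=\pm1),\\
&\text{trigger:}&&w_\omega\ge1-2\big(D-\langle\omega,\mathbf u\rangle/D^2\big)&&(\omega\in\Omega),\\
&\text{wall:}&&g(H):=\sum_{\omega\in H}\big(w_\omega-\tfrac12\big)-\beta(H)z-\tfrac7{16}N\le0&&(\emptyset\ne H\subset\Omega).
\end{align*}
Normalizing the rows does not change the projections. We also include $2(D+2^D+2)+1$ idle rows, which do nothing until they are specified in Step 4. Let $m$ be the total number of rows, sample them uniformly, and let $k=Nm$.

\smallskip
\emph{Step 1: the index sequence.} Say that bit $l$ is \emph{refreshed} when one of its two register rows is sampled. The \emph{address} is the element of $\Omega$ whose $l$th entry is the sign $s$ at the latest refresh of bit $l$. It is defined once every bit has been refreshed. A step is a \emph{hit} if it samples the trigger row of the current address. Let $M=M_t$ be the set of addresses hit so far. A step is a \emph{reset} if it samples the wall row of the current $M$. These notions depend only on the index sequence. With probability $1-o(1)$, the first $k$ steps have the following properties.
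\begin{itemize}
\item[(i)] There are at most $4DN$ refreshes.
\item[(ii)] The number of hits and $|M_k|$ are both $(1+o(1))N$.
\item[(iii)] Every time interval containing $D$ hits contains a reset and a refresh of each bit.
\end{itemize}
Property (i) holds because the number of refreshes is binomial with mean $2DN$. For (ii), the address is defined within $\sqrt N$ epochs with probability $1-o(1)$. After that, each step is a hit with conditional probability $1/m$, which gives the count of hits. The address performs a random walk on $\Omega$ with eigenvalues $1-2i/m\ge0$ of multiplicity $\binom Di$. The expected number of pairs of hits at the same address is therefore at most
\[
\frac Nm\sum_{t<k}2^{-D}\sum_{i=0}^D\binom Di\Big(1-\frac{2i}m\Big)^t
\le N2^{-D}\Big(N+\sum_{i=1}^D\binom Di\frac1{2i}\Big)
\le N^22^{-D}+\frac{2N}{D+1}=o(N).
\]
Markov's inequality gives (ii). For (iii), note that after a hit, a reset and a refresh of a given bit are each at least as likely as a hit at every step. A union bound over the first hit of the interval bounds the failure probability by $N(D+1)2^{1-D}=o(1)$.

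\smallskip
\emph{Step 2: the iterates.} Fix an index sequence satisfying (i)--(iii). A projection onto a violated wall $H$, which we call a \emph{push}, subtracts $\mu=g(H)/(|H|+\beta(H)^2)>0$ from each $w_\omega$ with $\omega\in H$. It also adds $\mu\beta(H)$ to $z$. Let $\nu$ be the sum of the multipliers $\mu$ so far, so that $|z|\le\nu N^{1/4}$. We prove the following statements by induction on time.
\begin{itemize}
\item[(I1)] $|u_l|\le D^2$ and $0\le\alpha v\le8/D$. Also $u_l=0$ before bit $l$ is first refreshed, and afterwards $su_l\ge D^2-12/D$, where $s$ is its current sign.
\item[(I2)] $w_\omega\in[-\nu,0]$ for $\omega\notin M$, and $w_\omega\in[1-24/D^2-\nu,\,1]$ for $\omega\in M$.
\item[(I3)] $g(M)\le D$, where $g(\emptyset)=-7N/16$.
\item[(I4)] $\nu\le1/10$.
\end{itemize}
Assume that they hold at all earlier times.

By (I1), the right side of the trigger row of the current address lies in $[1-24/D^2,1]$. For any other trigger row, some $l$ has $\omega_lu_l\le0$. Its right side is then at most $-1$, and the row is satisfied. Hence trigger rows act only at hits. A hit does not decrease $w_\omega$, and leaves it in $[1-24/D^2,1]$. This proves (I2).

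A refresh corrects a violation of at most $2D^2$, so it raises $\alpha v$ by at most $2D^2\alpha^2$. By (i), the total increase is at most $8/D$. After the refresh, $su_l\in[D^2-8/D,D^2]$. A hit corrects a violation of at most $2$, so it lowers each $su_l$ by an amount in $[0,4/D^2]$. By (iii), fewer than $D$ hits have occurred since the latest refresh of bit $l$. This proves (I1).

Changing one element of $H$ changes $\beta(H)z$ by at most $N^{-1/4}|z|\le1/10$. Together with (I2) and (I4), this shows that before each step,
\[
g(H)\le g(M)-\tfrac14|H\triangle M|\qquad\text{for all }H .
\]
At a push we therefore have $0<g(H)\le g(M)\le D$ and $|H\triangle M|\le4D$. Put $\Phi=\sum_{\omega\in M}(w_\omega-\frac12)\le|M|/2$. Since $|\beta(M)z|\le\sqrt N$, we have just before a push
\begin{equation}\label{eq:push}
\Phi\ge\tfrac7{16}N-\sqrt N,\qquad|H\cap M|\ge\big(\tfrac78-o(1)\big)N .
\end{equation}
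The push changes $g(M)$ by $-\mu(|H\cap M|+\beta(H)\beta(M))\le0$. A hit raises $g(M)$ by at most $1$, a reset leaves $g(M)\le0$, and the other steps do not change $g(M)$. So (iii) gives (I3).

A push lowers $\Phi$ by $\mu|H\cap M|\le D$, and nothing else lowers $\Phi$. By~\eqref{eq:push}, we have $\Phi\ge\frac7{16}N-o(N)$ at all times after the first push. A hit raises $\Phi$ by at most $1/2$. So if $\nu>0$, then (ii) and~\eqref{eq:push} give
\[
\big(\tfrac78-o(1)\big)N\nu\le\tfrac12N-\tfrac7{16}N+o(N).
\]
Thus $\nu\le1/14+o(1)$. This proves (I4) and completes the induction.

At time $k$, properties (ii), (I2) and (I3) give $(\frac12-\nu-o(1))N\le\Phi\le\frac7{16}N+o(N)$. Therefore $\nu\ge1/20$ at time $k$.

\smallskip
\emph{Step 3: the coloring.} Let $\Sigma_i$ be the sum of the colors of the first $i$ distinct addresses hit. By~\eqref{eq:push}, all pushes occur while $N/2\le|M|\le|M_k|\le2N$. Suppose that $\Sigma_i\ge2\sqrt N$ for $N/2\le i\le|M_k|$. Since $|H\triangle M|\le4D\le\sqrt N$, every push then has $\beta(H)=N^{1/4}$, and so $z_k\ge N^{1/4}/20$. Likewise, $z_k\le-N^{1/4}/20$ if $\Sigma_i\le-2\sqrt N$ throughout this range.

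Take two independent runs. By symmetry, a given address is hit in one run with probability at most $N2^{-D}$. The sets $M_k$ and $M_k'$ are therefore disjoint except with probability $N^22^{-D}=o(1)$. Fix two index sequences that satisfy (i)--(iii) and have disjoint sets, and choose $\chi$ uniformly at random. Then $(\Sigma_i)$ and $(\Sigma_i')$ are initial segments of independent simple random walks. By Donsker's theorem, with probability at least $c$, the first walk stays above $2\sqrt N$ and the second stays below $-2\sqrt N$ for $N/2\le i\le2N$. Averaging over $\chi$ shows that some fixed coloring has
\begin{equation}\label{eq:varz}
\Var z_k=\tfrac12\E(z_k-z_k')^2\ge c\sqrt N .
\end{equation}
For every coloring, (I2) and disjointness give $\|\mathbf w_k-\mathbf w_k'\|^2\ge N$ with probability $1-o(1)$. Hence
\begin{equation}\label{eq:varw}
\E\|\y_k-\E\y_k\|^2\ge N/3 .
\end{equation}

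\smallskip
\emph{Step 4: the feasible set.} Let $Z=D^2/\alpha=D^4\sqrt N$. For large $N$, both points $\y^\pm=(\mathbf 0,\mathbf 0,Z,\pm Z)$ satisfy all register, trigger and wall rows. Since $\|\y_k-\y^-\|^2-\|\y_k-\y^+\|^2=4Zz_k$, one of them, say $\y^*$, satisfies
\begin{equation}\label{eq:vard}
\Var\big(\|\y_k-\y^*\|^2\big)\ge4Z^2\Var z_k .
\end{equation}
Add a scalar unknown $\xi$, started at $0$, and write $\x=(\y,\xi)$. For a parameter $\eta\ge0$, replace the idle rows by
\[
\xi\le0,\qquad\xi\ge\eta(y_j-y_j^*),\qquad\xi\ge-\eta(y_j-y_j^*),
\]
where $j$ ranges over the coordinates of $\y$. When $\eta=0$, these rows never move the iterate. When $\eta>0$, the feasible set is the single point $(\y^*,0)$, and $R^2=2Z^2=2D^8N$.

There are finitely many index sequences, and for each of them the iterates depend continuously on $\eta$. For small $\eta>0$, inequalities \eqref{eq:varz}--\eqref{eq:vard} therefore give
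\[
\Var\big(d(\x_k,S)^2\big)\ge cR^2\sqrt N\ge\frac{cR^4}{D^8\sqrt N},\qquad
\E\|\x_k-\E\x_k\|^2\ge\frac N4\ge\frac{cR^2}{D^8}.
\]
No trigger or wall row is violated at the origin, so $\rho_0^2\to2D^5/(1+\alpha^2)$ as $\eta\to0$. For small $\eta$, it follows that $L$ is of order $D^{3/2}\sqrt N$ and $D$ is of order $\log L$. This gives both claimed bounds.
\end{proof}

\section{Conclusions}

We have shown that, under i.i.d.\ sampling, Lipschitz statistics of random projections onto convex sets fluctuate by at most the initial residual times the fourth root of the number of epochs, up to logarithms. For feasible problems with large $L$, the worst-case variance of the squared error is $R^4/L$ up to powers of $\log L$. Linear inequalities already attain this order, in examples where the iterate stays far from its mean.

Several questions remain. The constants and logarithmic exponents in Theorem~\ref{thm:main} are large, and we do not know whether the logarithms can be removed. The systems in Theorem~\ref{thm:lower} have exponentially many rows, so a better bound may hold when $m$ is polynomial in $L$. Finally, our coupling uses nonexpansiveness whenever the two runs sample the same index. Greedy and quantile-based selection rules lack this property and will need a different argument.

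\end{document}
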